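\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Kop}{\mathbf{K}}
\newcommand{\Lop}{\mathbf{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\lb}{lb}

\title{\bf An elementary proof of the quadratic convergence rate on sphere products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a polynomial of degree $d$ on the bi-sphere $S^{n-1}\times S^{n-1}$.
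Magron proved that the sum-of-squares relaxation of order $2t$ has relative error at most $C(n,d)/t^2$ when $t\geq 2nd\sqrt d$.
We give a short, self-contained proof of this theorem that uses neither spherical harmonics nor Gegenbauer polynomials.
A concentrated kernel is obtained by counting monomials, and the associated operator is inverted in the supremum norm by means of one univariate inequality.
The proof applies in the larger range $t\geq 2nd$ and gives the smaller constant $3n(n+1)d^2$.
It carries over to any number of spheres, and from there to products involving balls, simplices and hypercubes.

\medskip
\noindent{\small\textbf{Keywords.} polynomial optimization, Moment-SOS hierarchy, product of spheres, reproducing kernel, Markov inequality}
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\X$ be a nonempty compact set described by polynomial inequalities $g_1,\dots,g_r\geq0$ and polynomial equations $h_1=\dots=h_s=0$.
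For a real polynomial $q$, write $q_{\min}$ and $q_{\max}$ for its extreme values on $\X$, and set $\|q\|_{\X}:=\max_{\X}|q|$.
A lower bound $\tau\leq q_{\min}$ can be certified by an identity
\begin{equation}
\label{eq:certificate}
q-\tau=\sum_{J\subseteq\{1,\dots,r\}}\sigma_J\,g_J+\sum_{i=1}^s a_ih_i,
\qquad g_J:=\prod_{j\in J}g_j,
\end{equation}
in which the $\sigma_J$ are sums of squares and the $a_i$ are arbitrary polynomials.
Schm\"udgen \cite{schmudgen} showed that every $\tau<q_{\min}$ has such a certificate.
Putinar \cite{putinar} showed that, under an Archimedean condition, the terms with $|J|\leq1$ suffice.
Our subject is the degree that these certificates require.

\subsection{Hierarchies of lower bounds}
\label{sec:hierarchies}
The right-hand sides of \eqref{eq:certificate} whose terms all have degree at most $2t$ form the \emph{truncated preordering} $\cT(\X)_{2t}$.
Those that only use $|J|\leq1$ form the \emph{truncated quadratic module} $\cQ(\X)_{2t}$.
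The lower bound of order $t$ is
\[
\lb(q,\cQ(\X))_t:=\sup\{\tau\in\R: q-\tau\in\cQ(\X)_{2t}\},
\]
and $\lb(q,\cT(\X))_t$ is defined likewise.
Each is the value of a semidefinite program \cite{lasserre}.
On the bi-sphere $\X=S^{n-1}\times S^{n-1}$ there are no inequalities, so both cones consist of the polynomials
\[
\sigma+a_1(1-\|\x\|^2)+a_2(1-\|\y\|^2),
\]
where $\sigma$ is a sum of squares of degree at most $2t$ and $\deg a_i\leq 2t-2$.

\subsection{Related work on convergence rates}
\label{sec:related}
For forms on a single sphere, the error is $O(1/t)$ by the work of Reznick \cite{reznick} and of Doherty and Wehner \cite{dw}.
Fang and Fawzi \cite{ff} improved this to $O(1/t^2)$; see also \cite{bl} for the moment side.
The quadratic rate was then established for the preordering of the hypercube by Laurent and Slot \cite{ls}, and for the ball and the simplex by Slot \cite{slot}.
Magron \cite{magron} proved it for the bi-sphere and for other set products, by multiplying the kernels of the factors.
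Tran and Toh \cite{tt} independently obtained similar results, also with product kernels.

The exponent $2$ is now known not to be the best one.
Zhao and Gan \cite{zg} obtained the sharp rate $t^{-4}$ on tori.
Blomenhofer et al.\ \cite[Theorem 2.19]{optimal} announced the same rate, with a formal verification, under a constraint qualification that the bi-sphere satisfies.
The constant and the starting order in that statement are unspecified and depend on the objective.
Zeiss and Berta \cite{zb} obtained the rate $t^{-4}$ with explicit constants for Hermitian biquadratic forms on two complex spheres.
Following \cite{zg}, they combine a concentrated kernel with an additional certificate for cubic Taylor polynomials.
These statements do not contain the theorem of \cite{magron}, which has an explicit starting order and an explicit constant in every degree and dimension.

\subsection{Contributions}
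\label{sec:contrib}
We give a simpler proof of the main theorem of \cite{magron}, in the following stronger form.

\begin{theorem}
\label{th:main}
Let $n,d\geq1$ and $\X=S^{n-1}\times S^{n-1}$.
Suppose that $q\in\R[\x,\y]$ has degree at most $d$ in $\x$ and at most $d$ in $\y$.
For every integer $t\geq 2nd$,
\begin{equation}
\label{eq:main}
q_{\min}-\lb(q,\cQ(\X))_{2t}\leq\frac{3n(n+1)d^2}{t^2}\,(q_{\max}-q_{\min}).
\end{equation}
\end{theorem}

\begin{remark}
Theorem 3 of \cite{magron} is the same inequality for $q$ of total degree $d$ and $t\geq 2nd\sqrt d$, with the constant $8n^2d^3\binom{d+2}{2}\gamma^2$.
There $\gamma\geq1$ is the largest norm of a harmonic projection on polynomials of degree at most $d$, measured in the supremum norm.
That constant is at least $24n^2d^3$, whereas ours is at most $6n^2d^2$.
So Theorem~\ref{th:main} contains the result in full, and its constant is polynomial in $n$ and $d$ jointly.
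\end{remark}

The proof occupies Sections~\ref{sec:sphere} and~\ref{sec:two} and uses no result from the works cited.
The rest of Section~\ref{sec:products} recovers the extensions \cite[Theorem 10 and Corollary 12]{magron}.

\subsection{Outline of the proof}
\label{sec:outline}
Let $W$ be the space of functions on the bi-sphere given by polynomials of degree at most $d$ in each of $\x$ and $\y$, and put
\begin{equation}
\label{eq:delta}
\delta:=\frac{n(n+1)d^2}{t^2}.
\end{equation}
For $t\geq 2nd$ we have $\delta\leq1/2$, and we construct a linear map $\Lop:W\to W$ such that
\begin{gather}
\Lop 1=1,\tag{P1}\label{P1}\\
p\geq0\ \Longrightarrow\ \Lop p\text{ agrees on $\X$ with a sum of squares of degree }\leq4t,\tag{P2}\label{P2}\\
\|\Lop p\|_{\X}\geq(1-\delta)^2\|p\|_{\X}\quad\text{for all }p\in W.\tag{P3}\label{P3}
\end{gather}
By \eqref{P3}, one can write $q=\Lop p$ with $\|p\|_{\X}$ only slightly larger than $\|q\|_{\X}$.
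Applying $\Lop$ to the nonnegative function $p+\|p\|_{\X}$ then produces the certificate.

This framework is the polynomial kernel method of \cite{reznick,dw,ff}, with a product kernel as in \cite{ls,magron,tt}.
In \cite{ff,magron} the operator is diagonalized, and nearly all the work goes into estimating its eigenvalues and spectral projections.
We never diagonalize it, which shortens each of the three steps.
\begin{itemize}
\item \emph{The kernel.}
The kernel of \cite{ff}, which \cite{magron} imports, solves an eigenvalue problem for a generalized Toeplitz matrix.
Its analysis rests on a bound from \cite{dj} for the largest zero of a Gegenbauer polynomial.
Our kernel is explicit, and the two integrals we need are sums of binomial coefficients (Lemma~\ref{lem:kernel}).
\item \emph{The distance to the identity.}
The earlier proof uses the harmonic decomposition, the Funk--Hecke formula, a tangent-line inequality for Gegenbauer polynomials and a bound on each harmonic component.
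We apply one univariate inequality to the averages of $p$ over parallels (Lemma~\ref{lem:operator}).
\item \emph{The product.}
The earlier proof expands $q$ in harmonics of both variables and estimates the products of eigenvalues term by term.
We multiply two norm inequalities.
\end{itemize}

Several of the devices are borrowed.
Squaring a sum of reproducing kernels is Jackson's construction on the circle \cite{jackson}.
Judging a positive kernel on the sphere by its mean value of $1-\x\cdot\z$ goes back to Newman and Shapiro \cite{ns}, and is also the last step in \cite{ff}.
Averages over parallels are a standard tool of spherical approximation \cite{dx}.
A ratio of dimensions of spaces of forms gives the $O(1/t)$ bound in the quantum de Finetti theorem \cite{ckmr}.
Our contribution is the computation in Lemma~\ref{lem:kernel}, which we have not seen elsewhere, and the observation that these devices make the spectral analysis unnecessary.

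\section{Preliminaries: a kernel on the unit sphere}
\label{sec:sphere}
In this section $n,d,t$ are positive integers, $S:=S^{n-1}$, and $\mu$ is the uniform probability measure on $S$.

Let $V_k\subset L^2(\mu)$ consist of the restrictions to $S$ of \emph{all} forms of degree $k$.
A form is determined by its restriction, so
\[
N_k:=\dim V_k=\binom{n+k-1}{n-1}.
\]
Multiplication by $\|\z\|^2$ shows that $V_k\subseteq V_{k+2}$.
Choose forms $e_1,\dots,e_{N_k}$ of degree $k$ that give an orthonormal basis of $V_k$, and set $G_k(\x,\z):=\sum_i e_i(\x)e_i(\z)$.
Then
\begin{equation}
\label{eq:reproducing}
\int_S G_k(\x,\z)\,p(\z)\di\mu(\z)=p(\x)\qquad(p\in V_k,\ \x\in S).
\end{equation}
The polynomial $G_k$ does not depend on the basis, so it is unchanged when the same orthogonal map is applied to $\x$ and $\z$.
On $S\times S$ it therefore depends only on $\x\cdot\z$.
In particular $G_k(\x,\x)$ is constant on $S$, and equal to its mean value $N_k$.

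Our kernel is
\begin{equation}
\label{eq:kernel}
K:=\frac{F^2}{Z},\qquad\text{where}\quad F:=G_0+G_1+\dots+G_t,\quad Z:=\int_S F(\x,\z)^2\di\mu(\z).
\end{equation}
By invariance, $Z$ is the same for all $\x\in S$.
Thus $K(\x,\cdot)$ is a probability density, and the next lemma says that it is concentrated near $\x$.

\begin{lemma}
\label{lem:kernel}
For every $\x\in S$,
\[
\int_S(1-\x\cdot\z)\,K(\x,\z)\di\mu(\z)\leq\frac{n(n+1)}{t(t+n)}.
\]
\end{lemma}

\begin{proof}
Fix $\x$, and regard $u:=\x\cdot\z$, $G_k$ and $F$ as functions of $\z$.
Let $j\leq k$.
One of the two forms $G_j$ and $uG_j$ has the same parity as $G_k$.
It lies in $V_k$ and takes the value $N_j$ at $\x$, so by \eqref{eq:reproducing} its inner product with $G_k$ is $N_j$.
The other has the opposite parity and is orthogonal to $G_k$.
Hence
\[
\int_S(1\pm u)\,G_jG_k\di\mu=(\pm1)^{k-j}N_j\qquad(j\leq k).
\]
Expand $F^2$ and group the terms by their smaller index $j$.
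Since the $N_j$ are positive and nondecreasing,
\[
\int_S(1-u)F^2\di\mu=\sum_{j=0}^t(-1)^{t-j}N_j\leq N_t.
\]
Since $1+u\leq2$,
\[
Z\geq\frac12\int_S(1+u)F^2\di\mu=\sum_{j=0}^t\Big(t-j+\frac12\Big)N_j
\geq\sum_{i=0}^{t-1}\sum_{j=0}^iN_j=\binom{n+t}{n+1}.
\]
The last number equals $\frac{t(t+n)}{n(n+1)}N_t$.
\end{proof}

We also need a consequence of A.~A.~Markov's inequality for the derivative of a polynomial (see \cite{rivlin}).
We include the classical sign-counting argument for completeness.

\begin{lemma}
\label{lem:markov}
If $f$ is a real univariate polynomial of degree at most $d$, then
\[
|f(1)-f(u)|\leq d^2(1-u)\,\|f\|_{[-1,1]}\qquad(-1\leq u\leq1).
\]
\end{lemma}

\begin{proof}
By scaling and a change of sign, it suffices to show that $f(1)-f(u)\leq d^2(1-u)$ when $\|f\|_{[-1,1]}<1$.
Let $T$ be the polynomial with $T(\cos\theta)=\cos d\theta$.
From $|\sin(d\theta/2)|\leq d|\sin(\theta/2)|$ we get $1-T(u)\leq d^2(1-u)$.

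The polynomial $h:=T-f$ has sign $(-1)^k$ at $u_k:=\cos(k\pi/d)$ for $0\leq k\leq d$.
So it has one root in each of the $d$ gaps between these points, and no other root.
On $[u_1,1]$ it is therefore negative before its largest root and increasing afterwards.
Thus $h(u)\leq h(1)$ on this interval, that is, $f(1)-f(u)\leq1-T(u)\leq d^2(1-u)$.
For $u<u_1$ we have $f(1)-f(u)<2=1-T(u_1)\leq d^2(1-u)$.
\end{proof}

Let $\cP_d$ be the space of functions on $S$ given by polynomials of degree at most $d$, and define
\[
\Kop p(\x):=\int_SK(\x,\z)\,p(\z)\di\mu(\z)\qquad(\x\in S).
\]

\begin{lemma}
\label{lem:operator}
If $p\in\cP_d$, then $\Kop p\in\cP_d$ and $\|\Kop p-p\|_S\leq\delta\|p\|_S$, with $\delta$ as in \eqref{eq:delta}.
\end{lemma}

\begin{proof}
Write $K(\x,\z)=\kappa(\x\cdot\z)$ on $S\times S$, with $\kappa\geq0$ continuous.
Let $\nu$ be the distribution of $\x\cdot\z$ when $\z$ has distribution $\mu$; it is the same for all $\x\in S$.

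Fix $\x\in S$.
For $u\in[-1,1]$, let $f(u)$ be the average of $p(u\x+\sqrt{1-u^2}\,\vv)$ over the unit vectors $\vv\perp\x$.
The symmetry $\vv\mapsto-\vv$ cancels the odd powers of $\sqrt{1-u^2}$, so $f$ is a polynomial of degree at most $d$.
(If $n=1$, let $f$ be the affine function with $f(\pm1)=p(\pm\x)$.)
We have $f(1)=p(\x)$ and $\|f\|_{[-1,1]}\leq\|p\|_S$.
Integrating first over each parallel $\{\z\in S:\x\cdot\z=u\}$ gives
\begin{equation}
\label{eq:parallels}
\int_S\psi(\x\cdot\z)\,p(\z)\di\mu(\z)=\int\psi f\di\nu
\qquad\text{for every continuous }\psi.
\end{equation}
Take $\psi=\kappa$.
As $\int\kappa\di\nu=1$, Lemmas~\ref{lem:markov} and~\ref{lem:kernel} yield
\[
|\Kop p(\x)-p(\x)|\leq\int\kappa\,|f-f(1)|\di\nu
\leq d^2\|p\|_S\int(1-u)\,\kappa(u)\di\nu(u)\leq\delta\|p\|_S.
\]

Next, let $\tilde\kappa$ be the orthogonal projection of $\kappa$ in $L^2(\nu)$ onto the polynomials of degree at most $d$.
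It does not depend on $\x$, and $\int\kappa f\di\nu=\int\tilde\kappa f\di\nu$ because $\deg f\leq d$.
By \eqref{eq:parallels}, $\Kop p(\x)=\int_S\tilde\kappa(\x\cdot\z)\,p(\z)\di\mu(\z)$ for all $\x\in S$.
The right-hand side is a polynomial of degree at most $d$ in $\x$.
\end{proof}

\section{Convergence rates on set products}
\label{sec:products}
The following standard fact allows us to work with functions on $\X$ instead of polynomial identities.

\begin{lemma}
\label{lem:ideal}
A polynomial of degree at most $k$ in $(\x_1,\dots,\x_m)$ that vanishes on $S^{n_1-1}\times\dots\times S^{n_m-1}$ has the form $\sum_ia_i(1-\|\x_i\|^2)$ with $\deg a_i\leq k-2$.
\end{lemma}

\begin{proof}
Write $\x_i=(\x_i',w_i)$ with $w_i\in\R$, and repeatedly replace $w_i^2$ by $1-\|\x_i'\|^2$.
Each step adds a multiple of $1-\|\x_i\|^2$ of degree at most $k$, and the final remainder is affine in each $w_i$.
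When all $\|\x_i'\|<1$, the remainder vanishes at the $2^m$ points $w_i=\pm\sqrt{1-\|\x_i'\|^2}$, hence for all $w_1,\dots,w_m$.
It thus vanishes on a nonempty open set and is zero.
\end{proof}

\subsection{Two spheres}
\label{sec:two}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $t\geq2nd$, we have $\delta\leq(n+1)/(4n)\leq1/2$.
Let $\Kop_{\x}$ and $\Kop_{\y}$ denote $\Kop$ acting on one variable while the other is fixed.
The space $W$ is spanned by the products $p_1(\x)p_2(\y)$ with $p_1,p_2\in\cP_d$, so both operators map $W$ to itself by Lemma~\ref{lem:operator}.
Set $\Lop:=\Kop_{\x}\Kop_{\y}$, that is,
\[
\Lop p(\x,\y)=\frac1{Z^2}\int_S\int_S\big(F(\x,\x')F(\y,\y')\big)^2\,p(\x',\y')\di\mu(\x')\di\mu(\y').
\]

Property \eqref{P1} holds by the choice of $Z$.
For \eqref{P2}, write $F(\x,\x')F(\y,\y')=c(\x',\y')^Tb(\x,\y)$, where $b$ is the vector of monomials of degree at most $2t$.
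Then $\Lop p=b^TAb$ with $A=Z^{-2}\iint p\,cc^T\di\mu\di\mu$, and this matrix is positive semidefinite when $p\geq0$.
For \eqref{P3}, Lemma~\ref{lem:operator} at each fixed $\y$ gives $\|\Kop_{\x}p-p\|_{\X}\leq\delta\|p\|_{\X}$, whence $\|\Kop_{\x}p\|_{\X}\geq(1-\delta)\|p\|_{\X}$.
The same holds for $\Kop_{\y}$, and \eqref{P3} follows.

After adding a constant to $q$, we may assume that $q_{\max}=-q_{\min}=\|q\|_{\X}$.
By \eqref{P3}, $\Lop$ is injective on the finite-dimensional space $W$, so it is also surjective.
Hence $q=\Lop p$ on $\X$ for some $p\in W$, and
\[
\|p\|_{\X}\leq M:=(1-\delta)^{-2}\|q\|_{\X}.
\]
By \eqref{P1} and \eqref{P2}, $q+M=\Lop(p+M)$ agrees on $\X$ with a sum of squares of degree at most $4t$.
As $\deg q\leq2d\leq4t$, Lemma~\ref{lem:ideal} gives $q+M\in\cQ(\X)_{4t}$.
Therefore
\[
q_{\min}-\lb(q,\cQ(\X))_{2t}\leq q_{\min}+M=\frac{(1-\delta)^{-2}-1}{2}\,(q_{\max}-q_{\min}).
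\]
By convexity, $(1-\delta)^{-2}\leq1+6\delta$ for $0\leq\delta\leq1/2$, which proves \eqref{eq:main}.
\end{proof}

\subsection{Extension to several spheres}
\label{sec:several}
\begin{theorem}
\label{th:several}
Let $\X=S^{n_1-1}\times\dots\times S^{n_m-1}$ with all $n_i\leq n$, and let $q$ have degree at most $d$ in each of the $m$ blocks of variables, where $d\geq1$.
For every integer $t\geq2nd$, and with $\delta$ as in \eqref{eq:delta},
\[
q-q_{\min}+\varepsilon\,(q_{\max}-q_{\min})\in\cQ(\X)_{2mt},
\qquad
\varepsilon:=\frac{(1-\delta)^{-m}-1}{2}\leq(2^m-1)\,\delta.
\]
In particular, $\lb(q,\cQ(\X))_{mt}$ has relative error at most $\varepsilon$.
If $t\geq2nd\sqrt m$, then $\varepsilon\leq m\delta$.
\end{theorem}

\begin{proof}
Let $\Lop$ be the composition of the $m$ operators of Lemma~\ref{lem:operator}, one for each block.
Each of them satisfies that lemma with the given $\delta$, because $n_i\leq n$.
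The proof in Section~\ref{sec:two} applies with $2mt$ in place of $4t$ and $(1-\delta)^m$ in place of $(1-\delta)^2$.
The bound $\varepsilon\leq(2^m-1)\delta$ follows from convexity on $[0,1/2]$.
If $t\geq2nd\sqrt m$, then $m\delta\leq1/2$, so $(1-\delta)^{-m}\leq(1-m\delta)^{-1}\leq1+2m\delta$.
\end{proof}

\subsection{Extension to balls, simplices and hypercubes}
\label{sec:distinct}
We describe the unit ball by $1-\|\x\|^2\geq0$, and the standard simplex by $x_i\geq0$ and $1-\sum_ix_i\geq0$.
A hypercube is a product of one-dimensional balls.
These sets need no new kernel, thanks to the classical maps from the sphere onto the ball and the simplex (see \cite{dx}).

\begin{corollary}
\label{cor:distinct}
Let $\X$ be a product of $m$ unit spheres, unit balls or standard simplices, each in at most $n$ variables.
Let $q$ have degree at most $d$ in each block, where $d\geq1$.
For every integer $t\geq4(n+1)d$,
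\[
q_{\min}-\lb(q,\cT(\X))_{mt}\leq(2^m-1)\,\frac{4(n+1)(n+2)d^2}{t^2}\,(q_{\max}-q_{\min}).
\]
\end{corollary}

\begin{proof}
Define a surjection $\pi:\Y\to\X$ from a product of $m$ spheres, one factor at a time.
For a sphere, use the identity.
For a ball in $\R^k$, send $(z_0,\dots,z_k)\in S^k$ to $(z_1,\dots,z_k)$, and mark the coordinate $z_0$.
For a simplex in $\R^k$, send it to $(z_1^2,\dots,z_k^2)$, and mark all $k+1$ coordinates.
The marked coordinates can then be listed as $w_1,\dots,w_r$ so that $w_j^2=g_j\circ\pi$ on $\Y$, where $g_1,\dots,g_r$ are the inequality constraints of $\X$.

The polynomial $q\circ\pi$ has the same range on $\Y$ as $q$ has on $\X$.
Apply Theorem~\ref{th:several} to it, with parameters $n+1$ and $2d$.
This gives $q\circ\pi-\tau=\sum_\ell f_\ell^2$ on $\Y$, where $\deg f_\ell\leq mt$ and $q_{\min}-\tau$ obeys the claimed bound.
Write $f_\ell=\sum_Jw_Jf_{\ell,J}$, where $w_J:=\prod_{j\in J}w_j$ and $f_{\ell,J}$ is even in every marked coordinate.
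Averaging over the signs of the marked coordinates, which do not affect $\pi$, yields
\[
q\circ\pi-\tau=\sum_{\ell,J}w_J^2\,f_{\ell,J}^2\qquad\text{on }\Y.
\]
Now replace each $w_j^2$ by $g_j$, and each unmarked coordinate by the corresponding coordinate of $\X$.
No degree increases, and we obtain an element of $\cT(\X)_{2mt}$ that agrees with $q-\tau$ on $\X$.

Finally, expand the difference of these two polynomials in the variables of the balls and simplices.
Those sets have nonempty interior, so each coefficient vanishes on the product of the spherical factors (and is zero if there are none).
Lemma~\ref{lem:ideal}, applied to each coefficient, gives $q-\tau\in\cT(\X)_{2mt}$.
\end{proof}

\section{Concluding remarks}
The quadratic rate on the bi-sphere rests on two estimates.
The number of monomials of degree $k$ grows polynomially in $k$, and this makes the kernel \eqref{eq:kernel} concentrate at distance $O(n/t)$.
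The average of a degree $d$ polynomial over a parallel of radius $\rho$ differs from its value at the centre by $O(d^2\rho^2)$ times its supremum norm.
Together they account for the error $O(n^2d^2/t^2)$.

The application to the quantum Wasserstein distance in \cite[Section 4]{magron} uses the bi-sphere theorem only through its statement, for quartics on $S^{2n-1}\times S^{2n-1}$.
In that case the constant of Theorem~\ref{th:main} is $96\,n(2n+1)$.

Our argument does not reach the rate $t^{-4}$ of \cite{zg,optimal,zb}.
We do not know whether that rate has an equally short proof, with a constant polynomial in $n$ and $d$ jointly.

\end{document}
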